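\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wh}{\widehat}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[An elementary proof for a Robbins-Monro procedure]
{An elementary proof of convergence for the Robbins-Monro estimation of parametric deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the convergence theorems of Fraysse, Lescornel and Loubes for the recursive estimation of a parametric deformation. It uses no martingale convergence theorem, no maximal inequality and no limit theorem for stochastic algorithms. Firstly, we obtain the almost sure convergence of the estimator by showing that the steps taken away from the true parameter have finite total length. Secondly, a single weighted moment bound yields both the degenerate asymptotic normality and the mean square inequality, with the original constant and under fewer assumptions. Finally, we recover by equally elementary means the convergence of the associated kernel density estimator.
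\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Data often reach the statistician through a monotone transformation which is known up to a parameter, the power family of Box and Cox \cite{BC} being the classical example. Fraysse, Lescornel and Loubes studied in \cite{FLL} the sequential form of this problem, where for all $n\geq 0$,
\begin{equation}
\label{model}
X_n=\varphi_\theta(\varepsilon_n).
\end{equation}
Their estimator $\wh\theta_n$ is a projected version of the algorithm of Robbins and Monro \cite{RM}. Their main result, Theorems 3.1 and 3.2 of \cite{FLL}, asserts that $\wh\theta_n$ converges almost surely to $\theta$, that $\sqrt n(\wh\theta_n-\theta)$ converges in law to zero, and that the mean square error obeys an explicit bound of order $1/n$. Their proof calls on the almost supermartingale theorem of Robbins and Siegmund \cite{RS}, on a lemma of second order regularity, and on two theorems of Kushner and Yin \cite{KY}, one for the tightness of the normalized error and one for its limit law.
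\vskip .1in
The general methods that one could use instead also rest on martingale theory. On the one hand, the supermartingale method of \cite{Gl} and \cite{RS} provides almost sure rates when the error is multiplied by a deterministic weight, see Liu and Yuan \cite{LY} or Karandikar and Vidyasagar \cite{KV}. Neri, Pischke and Powell showed in \cite{NPP} that Doob's convergence theorem can be replaced in this method by Ville's maximal inequality. On the other hand, Orabona \cite{Or} and Li and Milzarek \cite{LM} study the excursions of each trajectory, in the manner of a deterministic lemma of Alber, Iusem and Solodov \cite[Proposition 2]{AIS}, see also \cite[Lemma A.5]{Ma}. They control the noise along these excursions by the martingale convergence theorem.
\vskip .1in
Our purpose is to prove the result of \cite{FLL} with none of these theorems. We keep from \cite{FLL} its starting point, which we derive again below: the squared error $V_n=(\wh\theta_n-\theta)^2$ satisfies
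$$
\E[V_{n+1}|\cF_n]\leq\bigl(1-2\gamma_{n+1}m(\wh\theta_n)+C_1\gamma_{n+1}^2\bigr)V_n,
$$
where $(\gamma_n)$ is the sequence of steps and $m$ is a continuous function, positive away from $\theta$. Two observations then suffice.

The first one is that no cancellation in the noise is needed. Summing expectations, as in \cite{RM}, shows that the time spent outside a neighbourhood of $\theta$, measured with the steps $\gamma_n$, has finite mean. So has the distance travelled during that time, and almost sure convergence follows from the triangle inequality. This is the excursion argument of \cite{AIS}, applied directly to the random lengths of the steps.

The second one is that the contraction can be moved to the left-hand side at its true, random, value. With $S_n=\sum_{k=1}^n\gamma_km(\wh\theta_{k-1})$, the sequence $V_n\exp(2S_n)$ has bounded expectation. Normalization by a predictable product is an old device, which is used in \cite{RS} to absorb the perturbation terms. Applied here to the drift, it gives the limit law and the mean square bound together. Unlike a deterministic weight, it also captures the slope at $\theta$ without any localization.
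\vskip .1in
The plan is the following. Section 2 recalls the model. The results on the parameter are stated in Section 3, and those on the density of $\varepsilon_n$ in Section 4. Section 5 presents two examples which delimit these statements. Section 6 contains the whole proof of the main result, and Section 7 treats the density.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{DESCRIPTION OF THE MODEL AND THE CRITERION}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\Theta$ be an interval of $\R$ and let $(\varphi_t)_{t\in\Theta}$ be a known family of invertible maps from a subset $I_1$ of $\R$ onto a subset $I_2$. The random variables $\varepsilon_n$ are independent and identically distributed in $I_1$. One observes the pairs $(\varepsilon_n,X_n)$ linked by \eqref{model}, where $\theta\in\Theta$ is unknown. We set $\cF_n=\sigma(\varepsilon_0,\dots,\varepsilon_n)$ and
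$$
Z_n(t)=\varphi_t^{-1}(X_n),
$$
so that $Z_n(\theta)=\varepsilon_n$. The index $n$ is dropped for a generic copy of these variables. The criterion of \cite{FLL} is
\begin{equation}
\label{defM}
M(t)=\E\bigl[(Z(t)-\varepsilon)^2\bigr].
\end{equation}
It is nonnegative and vanishes at $\theta$. In all the sequel, a prime denotes a derivative with respect to the parameter $t$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ESTIMATION OF THE PARAMETER $\theta$}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Our assumptions are taken from \cite{FLL}, whose labels we keep.
\begin{itemize}
\item[(A1)] Each $\varphi_t$ is an increasing bijection from $I_1$ onto $I_2$.
\item[(A2)] The map $t\mapsto\varphi_t^{-1}(x)$ is of class $C^1$ on $\Theta$ for every $x\in I_2$.
\item[(A3)] Each $Z(t)$ is square integrable.
\item[(A4)] $\E[\sup_{t\in B}|Z'(t)|^4]$ is finite for every compact subset $B$ of $\Theta$.
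\end{itemize}

\begin{lem}
\label{slope}
Assume \textup{(A1)} to \textup{(A4)}. Then, there is a continuous function $m$ on $\Theta$ such that
\begin{equation}
\label{factor}
M'(t)=(t-\theta)m(t).
\end{equation}
In particular, $M''(\theta)$ exists and is equal to $m(\theta)$.
\end{lem}

Let $a<\theta<b$, with $a$ and $b$ in $\Theta$, and suppose that
\begin{equation}
\tag{A5}
(t-\theta)M'(t)>0\qquad\text{for all } t\in[a;b],\ t\neq\theta.
\end{equation}
Let $(\gamma_n)$ be a deterministic positive sequence such that
\begin{equation}
\label{steps}
\sum_{n\geq1}\gamma_n=+\infty\qquad\text{and}\qquad\sum_{n\geq1}\gamma_n^2<+\infty.
\end{equation}
Starting from a deterministic point $\wh\theta_0$ of $[a;b]$, the estimator is given by
\begin{equation}
\label{algo}
\wh\theta_{n+1}=\pi_{[a;b]}\bigl(\wh\theta_n-\gamma_{n+1}T_{n+1}\bigr),
\end{equation}
where $\pi_{[a;b]}$ is the projection onto $[a;b]$ and
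\begin{equation}
\label{defT}
T_{n+1}=2Z_{n+1}'(\wh\theta_n)\bigl(Z_{n+1}(\wh\theta_n)-\varepsilon_{n+1}\bigr).
\end{equation}
The next two theorems form the main result.

\begin{thm}
\label{ASCV}
Assume \textup{(A1)} to \textup{(A5)}. Then, $\wh\theta_n\to\theta$ almost surely.
\end{thm}

\begin{thm}
\label{TLC}
Assume \textup{(A1)} to \textup{(A5)} and take $\gamma_n=1/n$. If $M''(\theta)>1/2$, then
\begin{equation}
\label{dtlc}
\sqrt n\bigl(\wh\theta_n-\theta\bigr)\xrightarrow{\ \mathcal L\ }\delta_0.
\end{equation}
If $M$ is twice differentiable on $[a;b]$ with
\begin{equation}
\tag{A7}
M''(t)\geq1/2\qquad\text{for all }t\in[a;b],
\end{equation}
then for all $n\geq0$,
\begin{equation}
\label{mse}
\E\bigl[(\wh\theta_n-\theta)^2\bigr]\leq(\wh\theta_0-\theta)^2\,\frac{\exp(C_1\pi^2/6)}{n+1},
\end{equation}
where
\begin{equation}
\label{defC1}
C_1=4\,\E\Bigl[\sup_{t\in[a;b]}|Z'(t)|^4\Bigr].
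\end{equation}
\end{thm}

The same argument gives an almost sure rate. In particular, the convergence \eqref{dtlc} holds almost surely.

\begin{cor}
\label{rate}
Assume \textup{(A1)} to \textup{(A5)} and take $\gamma_n=1/n$. Then, for all $0\leq r<M''(\theta)$, we have $n^r(\wh\theta_n-\theta)\to0$ almost surely.
\end{cor}

\begin{proof}
All these statements are established in Section 6.
\end{proof}

\begin{rem}
Theorem 3.2 of \cite{FLL} has two further hypotheses, which we do not need. The first one, labelled \textup{(A6)}, requires $\varphi_t^{-1}(x)$ to be twice differentiable in $t$, with $\sup_{t\in B}|Z''(t)|$ square integrable for every compact $B$. The second one is a moment of order greater than $4$ in \textup{(A4)}.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ESTIMATION OF THE DENSITY}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

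We turn to the application of the main result given in \cite{FLL}. Here $I_1$ and $I_2$ are intervals, $\varepsilon$ has a density $f$, and $d$ denotes the derivative in the space variable. The regularity assumptions of \cite{FLL} are the following.
\begin{itemize}
\item[(AD1)] $f$ is of class $C^2$ on $I_1$, and $f$, $df$, $d^2f$ are bounded.
\item[(AD2)] Each $\varphi_t$ is of class $C^3$ on $I_1$.
\item[(AD3)] $\varphi_\theta^{-1}$ is of class $C^3$ on $I_2$, and its three derivatives are bounded.
\item[(AD4)] $d\varphi$, $d^2\varphi$ and $d^3\varphi$ are bounded on $\Theta\times I_1$.
\end{itemize}
Let $K$ be a bounded symmetric probability density and let $h_n=n^{-\alpha}$ with $0<\alpha<1$. The recursive kernel estimator of $f$ is
\begin{equation}
\label{deff}
\wh f_n(x)=\frac1n\sum_{i=1}^nW_i(x),\qquad
W_i(x)=\frac1{h_i}K\Bigl(\frac{x-Z_i(\wh\theta_{i-1})}{h_i}\Bigr).
\end{equation}
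For $x\in I_1$, we put $f_*(x)=f(x)$ if $x$ is interior to $I_1$, and $f_*(x)=f(x)/2$ if $x$ is an endpoint.

\begin{thm}
\label{densas}
Assume \textup{(A1)} to \textup{(A5)} and \textup{(AD1)} to \textup{(AD4)}. Then, for all $x\in I_1$, $\wh f_n(x)\to f_*(x)$ almost surely.
\end{thm}

\begin{thm}
\label{densl2}
Under the same assumptions, for all $x\in I_1$,
$$
\E\bigl[|\wh f_n(x)-f_*(x)|^2\bigr]\longrightarrow0.
$$
\end{thm}

\begin{proof}
Both theorems are established in Section 7.
\end{proof}

\begin{rem}
For an open interval $I_1$, these are Theorems 4.1 and 4.2 of \cite{FLL}, except that the latter also assumes \textup{(A6)}, \textup{(A7)} and a condition \textup{(AD5)} of joint smoothness of $\varphi$. The limit is written $f(x)$ in \cite{FLL} for every $x\in I_1$. When $I_1$ contains an endpoint, the usual boundary factor $1/2$ has to be inserted there.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
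\section{EXAMPLES}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider first the translations $\varphi_t(x)=x+\lambda t$ of $\R$, with $\varepsilon$ square integrable and $\mu=2\lambda^2\in\,]0;1[$. Then $M''$ is constant equal to $\mu$, and $T_{n+1}=\mu(\wh\theta_n-\theta)$. For $\gamma_n=1/n$, the projection is never active and
$$
n^\mu(\wh\theta_n-\theta)=(\wh\theta_0-\theta)\,n^\mu\prod_{k=1}^n\Bigl(1-\frac\mu k\Bigr)\longrightarrow\frac{\wh\theta_0-\theta}{\Gamma(1-\mu)}.
$$
Hence, Corollary \ref{rate} does not extend to $r=M''(\theta)$. The case $\mu=1/2$ shows that \eqref{dtlc} requires a strict inequality, and that the order $1/n$ in \eqref{mse} is attained.

Consider next the dilations $\varphi_t(x)=x/t$ of $[0;+\infty[$, with $\Theta=[a;b]=[1/2;2]$, $\theta=1$ and $f(x)=e^{-x}$. Then $M(t)=2(t-1)^2$ and all our assumptions hold. Here $f(0)=1$ while $\wh f_n(0)$ tends to $1/2$, so that $f_*$ cannot be replaced by $f$ at an endpoint.

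%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROOFS OF THE PARAMETRIC RESULTS}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Proof of Lemma \ref{slope}}
Since $Z(\theta)=\varepsilon$, the derivative of $(Z(t)-\varepsilon)^2$ is
\begin{equation}
\label{defA}
2Z'(t)(Z(t)-\varepsilon)=(t-\theta)A(t),
\end{equation}
where
$$
A(t)=2Z'(t)\int_0^1Z'\bigl(\theta+u(t-\theta)\bigr)\,du.
$$
By (A2), the random function $A$ is continuous. On a compact interval $B\subset\Theta$ containing $\theta$, $|A|$ is bounded by $2\sup_B|Z'|^2$, which is integrable by (A4). Hence, $m(t)=\E[A(t)]$ is continuous by dominated convergence, and Fubini's theorem gives $M(t)=\int_\theta^t(s-\theta)m(s)\,ds$. This proves \eqref{factor}. Dividing \eqref{factor} by $t-\theta$ and letting $t$ tend to $\theta$, we find $M''(\theta)=m(\theta)$.
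\qed

\subsection{Proof of Theorem \ref{ASCV}}
Put $V_n=(\wh\theta_n-\theta)^2$ and $\Delta_n=|\wh\theta_{n+1}-\wh\theta_n|$, and let $A_n$ be the copy of $A$ built from $\varepsilon_n$. By \eqref{defT} and \eqref{defA}, $T_{n+1}=(\wh\theta_n-\theta)A_{n+1}(\wh\theta_n)$. The projection is $1$-Lipschitz and fixes both $\theta$ and $\wh\theta_n$, so that
$$
V_{n+1}\leq\bigl(1-\gamma_{n+1}A_{n+1}(\wh\theta_n)\bigr)^2V_n,
\qquad
\Delta_n^2\leq\gamma_{n+1}^2A_{n+1}(\wh\theta_n)^2V_n.
$$
The function $A_{n+1}$ is independent of $\cF_n$, and $\E[A(t)^2]\leq C_1$ on $[a;b]$. Therefore,
\begin{align}
\label{drift}
\E[V_{n+1}|\cF_n]&\leq\bigl(1-2\gamma_{n+1}m(\wh\theta_n)+C_1\gamma_{n+1}^2\bigr)V_n,\\
\label{length}
\E[\Delta_n^2|\cF_n]&\leq C_1\gamma_{n+1}^2V_n\leq c^2\gamma_{n+1}^2,
\end{align}
where $c=(b-a)\sqrt{C_1}$.

Fix $\delta>0$ and let $\chi_n$ be the indicator of the event $\{|\wh\theta_n-\theta|\geq\delta\}$. By (A5), the continuity of $m$ and the compactness of $[a;b]$, there is a constant $\kappa>0$ such that $m(\wh\theta_n)V_n\geq\kappa\chi_n$ for all $n$. Taking expectations in \eqref{drift}, we get
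$$
2\kappa\,\gamma_{n+1}\E[\chi_n]\leq\E[V_n]-\E[V_{n+1}]+c^2\gamma_{n+1}^2,
$$
and $\sum\gamma_{n+1}\E[\chi_n]$ is finite by telescoping. Moreover, $\chi_n$ is $\cF_n$-measurable, so \eqref{length} and the Cauchy-Schwarz inequality give $\E[\Delta_n\chi_n]\leq c\,\gamma_{n+1}\E[\chi_n]$. Consequently, the three nonnegative series
$$
\sum_{n\geq0}\gamma_{n+1}\chi_n,\qquad\sum_{n\geq0}\Delta_n\chi_n,\qquad\sum_{n\geq0}\Delta_n^2
$$
have finite expectations, and they are almost surely finite.

Consider a trajectory on which they are finite. Since the first one converges while $\sum\gamma_n$ diverges, $\chi_k=0$ for infinitely many $k$. Thus, the last index $k(n)<n$ at which $\chi_k$ vanishes exists for large $n$ and tends to infinity. By the triangle inequality,
$$
|\wh\theta_n-\theta|\leq\delta+\Delta_{k(n)}+\sum_{j>k(n)}\Delta_j\chi_j.
$$
The convergence of the other two series makes the last two terms tend to zero. Hence, $\limsup|\wh\theta_n-\theta|\leq\delta$ almost surely, and it remains to take $\delta=1,1/2,1/3,\dots$
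\qed

\subsection{Proof of Theorem \ref{TLC}}
Let $S_0=0$ and
$$
S_n=\sum_{k=1}^n\frac{m(\wh\theta_{k-1})}k,\qquad Y_n=V_n\exp(2S_n).
$$
The variable $S_{n+1}$ is bounded and $\cF_n$-measurable. Multiplying \eqref{drift} by $\exp(2S_{n+1})$ and using $1+x\leq e^x$, we obtain $\E[Y_{n+1}]\leq\exp(C_1/(n+1)^2)\,\E[Y_n]$. Hence, for all $n\geq0$,
\begin{equation}
\label{key}
\E[Y_n]\leq V_0\exp(C_1\pi^2/6).
\end{equation}

On the one hand, $m(\wh\theta_n)\to m(\theta)=M''(\theta)$ almost surely by Theorem \ref{ASCV}. Averaging with the weights $1/k$ gives
\begin{equation}
\label{average}
\frac{S_n}{\log n}\longrightarrow M''(\theta)\qquad\text{a.s.}
\end{equation}
If $M''(\theta)>1/2$, it follows that $n\exp(-2S_n)\to0$ almost surely. By \eqref{key} and Markov's inequality, $(Y_n)$ is bounded in probability. The product $nV_n=n\exp(-2S_n)Y_n$ therefore tends to zero in probability, which is \eqref{dtlc}.

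On the other hand, under (A7), the mean value theorem and \eqref{factor} show that $m\geq1/2$ on $[a;b]$. Then $2S_n\geq\sum_{k=1}^n1/k\geq\log(n+1)$, so $(n+1)V_n\leq Y_n$, and \eqref{mse} follows from \eqref{key}.
\qed

\subsection{Proof of Corollary \ref{rate}}
Choose $\rho$ with $r<\rho<M''(\theta)$. By \eqref{length},
$$
\bigl(\E[e^{S_n}\Delta_n]\bigr)^2\leq\E[e^{2S_n}\Delta_n^2]\leq\frac{C_1\E[Y_n]}{(n+1)^2}.
$$
In view of \eqref{key}, the series $\sum_{n\geq1}n^{r-\rho}e^{S_n}\Delta_n$ has finite expectation. By \eqref{average}, almost surely $e^{S_n}\geq n^\rho$ for large $n$, and so $\sum n^r\Delta_n$ is almost surely finite. As $\wh\theta_n$ tends to $\theta$, we conclude that
$$
n^r|\wh\theta_n-\theta|\leq\sum_{k\geq n}k^r\Delta_k\longrightarrow0\qquad\text{a.s.}
$$
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROOFS OF THE NONPARAMETRIC RESULTS}
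%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The map $g_t=\varphi_\theta^{-1}\circ\varphi_t$ is an increasing bijection of $I_1$ onto itself, and $g_t(Z(t))=\varepsilon$. By (AD2) to (AD4), $dg_t$ and $d^2g_t$ are continuous, and bounded uniformly in $t$. Hence, $Z(t)$ has a density $f^t$, equal to $(f\circ g_t)\,dg_t$ on $I_1$ and to zero elsewhere, with $f^\theta=f$. On $I_1$,
$$
df^t=(df\circ g_t)(dg_t)^2+(f\circ g_t)\,d^2g_t.
$$
By (AD1), there is thus a constant $L$ such that every $f^t$ is bounded by $L$ and is $L$-Lipschitz on $I_1$.

Fix $x\in I_1$. If $J\subset I_1$ is an interval of length $\eta>0$ containing $x$, then for all $t\in\Theta$,
$$
\bigl|f^t(x)-\eta^{-1}\dP(Z(t)\in J)\bigr|\leq L\eta.
$$
As $t\to\theta$, (A2) shows that $Z(t)$ converges pointwise to $\varepsilon$, whose law has no atom. So $\dP(Z(t)\in J)\to\dP(\varepsilon\in J)$ and $\limsup_{t\to\theta}|f^t(x)-f(x)|\leq2L\eta$. Letting $\eta$ tend to zero and using the Lipschitz bound once more, we find that
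\begin{equation}
\label{joint}
f^t(y)\longrightarrow f(x)\qquad\text{as }(t,y)\to(\theta,x)\text{ in }\Theta\times I_1.
\end{equation}

\subsection{Proof of Theorem \ref{densas}}
Write $W_i=W_i(x)$. As in \cite{FLL}, we centre it at
$$
w_i=\E[W_i|\cF_{i-1}]=\int_\R K(v)f^{\wh\theta_{i-1}}(x-h_iv)\,dv\in[0;L],
$$
which leads to the decomposition
\begin{equation}
\label{split}
\wh f_n(x)=P_n+R_n,\qquad P_n=\frac1n\sum_{i=1}^nw_i,\qquad R_n=\frac1n\sum_{i=1}^n(W_i-w_i).
\end{equation}
Theorem \ref{ASCV}, \eqref{joint} and dominated convergence give $w_i\to f_*(x)$ almost surely. Indeed, if $x$ is interior, $x-h_iv$ eventually lies in $I_1$ for every $v$. If $x$ is an endpoint, this holds on a half-line, over which $K$ has integral $1/2$, and the integrand vanishes elsewhere. Consequently, $P_n\to f_*(x)$ almost surely.

The variables $W_i-w_i$ are orthogonal, and $0\leq W_i\leq\|K\|_\infty i^\alpha$ with $\E[W_i]\leq L$. Hence,
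\begin{equation}
\label{variance}
\E[R_n^2]\leq\frac1{n^2}\sum_{i=1}^n\E[W_i^2]\leq L\|K\|_\infty n^{\alpha-1}.
\end{equation}
We finish with the classical subsequence argument for nonnegative summands, as used by Etemadi \cite{Et}. Let $n_k=k^p$, where $p$ is an integer with $p(1-\alpha)>1$. By \eqref{variance}, $\sum_kR_{n_k}^2$ has finite expectation, so $\wh f_{n_k}(x)\to f_*(x)$ almost surely. Since $n\wh f_n(x)$ is nondecreasing in $n$, we have for $n_k\leq n\leq n_{k+1}$,
$$
\frac{n_k}{n_{k+1}}\,\wh f_{n_k}(x)\leq\wh f_n(x)\leq\frac{n_{k+1}}{n_k}\,\wh f_{n_{k+1}}(x).
$$
The ratio $n_{k+1}/n_k$ tends to $1$, which completes the proof.
\qed

\subsection{Proof of Theorem \ref{densl2}}
In \eqref{split}, $P_n$ lies in $[0;L]$ and converges almost surely to $f_*(x)$, hence also in quadratic mean. By \eqref{variance}, $R_n$ tends to zero in quadratic mean.
\qed

\begin{thebibliography}{99}

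\bibitem{AIS}
Ya.~I. Alber, A.~N. Iusem and M.~V. Solodov.
On the projected subgradient method for nonsmooth convex optimization in a Hilbert space.
\emph{Math. Programming}, 81:23--35, 1998.

\bibitem{BC}
G.~E.~P. Box and D.~R. Cox.
An analysis of transformations.
\emph{J. Roy. Statist. Soc. Ser. B}, 26:211--252, 1964.

\bibitem{Et}
N.~Etemadi.
An elementary proof of the strong law of large numbers.
\emph{Z. Wahrsch. Verw. Gebiete}, 55:119--122, 1981.

\bibitem{FLL}
P.~Fraysse, H.~Lescornel and J.-M. Loubes.
A Robbins Monro procedure for the estimation of parametric deformations on random variables.
\emph{Statist. Sinica}, 25(2), 2015.
Statements and proofs are quoted from the version arXiv:1302.0110.

\bibitem{Gl}
E.~G. Gladyshev.
On stochastic approximation.
\emph{Theory Probab. Appl.}, 10:275--278, 1965.

\bibitem{KV}
R.~L. Karandikar and M.~Vidyasagar.
Convergence rates for stochastic approximation: biased noise with unbounded variance, and applications.
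arXiv:2312.02828, 2023.

\bibitem{KY}
H.~J. Kushner and G.~G. Yin.
\emph{Stochastic Approximation and Recursive Algorithms and Applications}.
Springer, New York, second edition, 2003.

\bibitem{LM}
X.~Li and A.~Milzarek.
A unified convergence theorem for stochastic optimization methods.
arXiv:2206.03907, 2022.

\bibitem{LY}
J.~Liu and Y.~Yuan.
On almost sure convergence rates of stochastic gradient methods.
arXiv:2202.04295, 2022.

\bibitem{Ma}
J.~Mairal.
Stochastic majorization-minimization algorithms for large-scale optimization.
In \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{NPP}
M.~Neri, N.~Pischke and T.~Powell.
An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation.
arXiv:2504.12922, 2025.

\bibitem{Or}
F.~Orabona.
Almost sure convergence of SGD on smooth non-convex functions.
Blog post, 2020.

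\bibitem{RM}
H.~Robbins and S.~Monro.
A stochastic approximation method.
\emph{Ann. Math. Statist.}, 22:400--407, 1951.

\bibitem{RS}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, New York, 1971.

\end{thebibliography}

\end{document}
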